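# Mixed Membership Ranking without a Parametric Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed membership ranking model, each user compares items according to a personal blend of $K$ shared components. The known efficient algorithms for general priors on the blend need total-ranking or Mallows components and a separability property. We allow strongly stochastically transitive components of different, unknown shapes, whose rankings may be highly correlated. We assume that pairs are sampled uniformly, that the prior has a full-rank second moment, and that no component is close to additive. We also assume that the rankings are *diverse* at a polynomially fine resolution, a deterministic condition on their pairwise contingency tables.

Under these assumptions, a polynomial-time algorithm learns all $K$ comparison matrices on $Q$ items to root-mean-square error $\varepsilon$ from two comparisons per user. The number of users is $Q\log Q$ times a polynomial in $K$, $1/\varepsilon$ and the inverse constants of the assumptions. Random rankings, nondegenerate Gaussian-correlated rankings and randomly perturbed worst-case rankings are diverse with high probability once $Q$ is polynomially large. Separability of random rankings needs $Q$ exponential in $K$. None of full rank, non-additivity, diversity or the second comparison can be dropped.

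## 1 Introduction

We study how to recover the ranking factors shared by a heterogeneous population when each user reports very few comparisons. The Mixed Membership Mallows Model (M4) of [1] treats each user as a blend of $K$ Mallows components. Its algorithm works for any prior on the blend with a full-rank second moment. It relies on *approximate separability*: for each component, some outcome "$i$ beats $j$" must be far more likely under that component than under all the others.

This approach has two limits. First, some comparisons must be nearly certain, which excludes Bradley–Terry–Luce (BTL) and Thurstone components with moderate scores. Second, it needs very many items. A separating pair must be ordered in the same way by $K-1$ rankings. For uniformly random rankings of $Q$ items, a given component has such a pair with probability at most $Q^2 2^{1-K}$.

We show that the factors can be recovered without separability and without knowing the form of either the noise or the prior. In place of a noise model we use strong stochastic transitivity: within a component, a higher-ranked item does at least as well against every opponent.

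**Theorem 1. (Informal)** *Suppose that pairs are sampled uniformly, the components are transitive and not close to additive, their rankings are diverse at a polynomially fine resolution, and the prior has a full-rank second moment. Then two comparisons per user suffice to estimate every component in polynomial time, (a) to small root-mean-square error from $Q\log Q\cdot\mathrm{poly}$ users, and (b) to small entrywise error from $Q^2\log Q\cdot\mathrm{poly}$ users. Here* poly *is polynomial in $K$, the inverse error and the inverse constants of the assumptions.*

To our knowledge, this is the first recovery guarantee for nonparametric transitive components under a general prior without a separability or scattering condition. It appears to be new even for BTL components. For M4 with uniformly random reference rankings and dispersions bounded away from 1, it gives exact recovery of up to $Q^{1/12}$ rankings. Separability allows only $O(\log Q)$.

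The main idea is to look for *ties* instead of extreme preferences. Transitivity forces most items that are close in one ranking to behave almost identically in that component, whatever its shape. Such a pair silences one component while leaving others visible. We never need to decide which pairs are tied. We instead sample a linear map that approximately preserves the silent directions of all the pairs we examine, and its eigenvectors give the components.

**Related Work:** Table 1 lists the closest results.

*Mixed Membership Ranking Models:* The guarantee of [1] extends that of [2] from total rankings to Mallows components. We take from these papers the model, the full-rank assumption, and the plan of isolating a condition that most large instances satisfy. Plackett–Luce and BTL components were proposed in [3, 4] without recovery guarantees.

*Mixtures of Rankings:* In a mixture, each user follows a single component. Mallows mixtures can be learned from full rankings in polynomial time for fixed $K$ [5, 6], and BTL mixtures from several comparisons per user [7]. Two-component BTL mixtures are generically identifiable [8]. Tensor methods [9] allow any linearly independent components, but use three observations per user and a special prior.

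*Transitive Models:* Estimation of a single transitive matrix is studied in [10, 11], and we use the low-rank approximation idea of those papers. Sums of permuted monotone matrices are studied in [12], where the estimation target is the sum.

*Topic Discovery and Source Separation:* Separability [13] and the weaker sufficiently scattered condition [14, 15] both require zeros in the topic matrix. Independent component analysis [16] needs independent sources, and joint diagonalization of covariances [17] needs uncorrelated ones. Our components need be neither. Diagonalizing a random element of an approximate commutant is an idea from [18]. We replace commutation by boundedness in a family of norms, and select those norms by the determinant-doubling argument familiar from [19].

Table 1: The closest results.

| Method | Data per user | Components | Prior | Main condition | Guarantee |
|---|---|---|---|---|---|
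| This paper | 2 comparisons | Transitive, unknown shapes | Full rank | Diverse, non-additive | Polynomial |
| [1, 2] | 2 comparisons | Mallows, total rankings | Full rank | (Approximately) separable | Polynomial |
| [3, 4] | Rankings, comparisons | Plackett–Luce, BTL | Dirichlet | – | None |
| [5, 6] | Full ranking | Mallows | Mixture | Fixed $K$ | Polynomial |
| [7] | $\ge 3$ comparisons | BTL | Mixture | Incoherence | Polynomial |
| [9] | 3 observations | Arbitrary | Mixture, Dirichlet | Linear independence | Polynomial |

## 2 Mixed Membership Transitive Models

For functions on the items $[Q]$, let $\langle f,g\rangle=Q^{-1}\sum_i f(i)g(i)$ and $\|f\|^2=\langle f,f\rangle$. For a $Q\times Q$ matrix, let $\|A\|^2=Q^{-2}\sum_{i,j}A(i,j)^2$. On $\mathbb R^K$, $|c|$ is the Euclidean norm and $|c|_1$ is the $\ell_1$ norm.

**Transitive components** A component is a skew-symmetric matrix $S_k\in[-1,1]^{Q\times Q}$. Under it, $i$ beats $j$ with probability $(1+S_k(i,j))/2$. It is *transitive* with ranking $\sigma_k$ if

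$$\sigma_k(i)<\sigma_k(i')\ \Longrightarrow\ S_k(i,j)\ge S_k(i',j)\quad\text{for all } j. \tag{1}$$

Each of $M$ independent users draws a weight vector $\theta$ from an unknown prior on the simplex, and then makes $N$ conditionally independent comparisons. In each one, $i$ and $j$ are independent uniform items, and the outcome $y\in\{\pm1\}$ satisfies

$$\mathbb E[y\mid i,j,\theta]=\sum_k\theta_kS_k(i,j). \tag{2}$$

The case $i=j$ is a fair coin flip, which the learner can simulate. We write $R=\mathbb E\,\theta\theta^\top$.

**Learning problem** Given $K$ and the comparisons, we want to estimate $S_1,\dots,S_K$ up to relabeling.

**Non-additivity** Following [20], define the *Borda score* and the *cyclic part* of a component by

$$b_k(i)=\frac1Q\sum_jS_k(i,j),\qquad C_k(i,j)=S_k(i,j)-b_k(i)+b_k(j).$$

Equivalently, $C_k=JS_kJ$, where $J=I-\mathbf 1\mathbf 1^\top/Q$. The norm $\|C_k\|$ is the distance from $S_k$ to the *additive* matrices, those of the form $u_i-u_j$. We will assume $\|C_k\|\ge\tau$.

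**Connection to other ranking models** The usual parametric models are transitive and non-additive.

**Proposition 1.** *a) Let $S(i,j)=F(u_i-u_j)$, where $F:\mathbb R\to[-1,1]$ is odd and nondecreasing. Then $S$ is transitive. Suppose also that $F$ is concave on $[0,\infty)$, and that three independent uniform items have scores pairwise at least $\alpha$ apart with probability $q$. Then $\|C\|^2\ge q\,(2F(\alpha)-F(2\alpha))^2/3$.*

*b) Suppose $S$ has margin $\gamma>0$, meaning $|S(i,j)|\ge\gamma$ for all $i\ne j$. If $Q\ge10/\gamma$, then $\|C\|^2\ge\gamma^3/40$.*

Part a) covers BTL, Thurstone and the pairwise marginals of Plackett–Luce, whose links are strictly concave on $[0,\infty)$. In a Mallows model with dispersion $\phi<1$, the winning probability is a nondecreasing function of the rank difference and equals $1/(1+\phi)$ for neighbors [21]. A Mallows component is therefore transitive with margin $(1-\phi)/(1+\phi)$. So our model contains M4 with uniformly sampled pairs.

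## 3 Key Insights, Algorithm, and Guarantees

Second moments reveal the linear span of $S_1,\dots,S_K$. The difficulty is to find the right basis of this span. We first introduce the condition that determines the basis, and then show how to compute it.

### 3.1 Diverse Rankings

**Definition 1. ($(\kappa,L)$-Diversity)** *Rankings $\sigma_1,\dots,\sigma_K$ are $(\kappa,L)$-diverse if each can be cut into bins of at most $Q/L$ consecutive items so that*

$$\Big\|\sum_kf_k\Big\|^2\ge\kappa\sum_k\|f_k\|^2 \tag{3}$$

*whenever each $f_k$ has mean zero and is constant on the bins of $\sigma_k$.*

In words, no coarse feature of one ranking is a sum of coarse features of the others. In additive regression this is called absence of concurvity [22]. The condition depends only on the pairwise contingency tables of the bins. It does not involve the shapes of the components.

**Most rankings are diverse** This remains true under strong dependence between the rankings.

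**Lemma 1.** *Let $x_1,\dots,x_Q\in\mathbb R^K$ be independent random vectors with atomless coordinates, and let $\sigma_k$ sort the items by coordinate $k$. Let $x$ be $x_i$ for a uniform $i$. Suppose that $\operatorname{Var}\sum_kf_k(x(k))\ge\kappa_0\sum_k\operatorname{Var}f_k(x(k))$ for all bounded measurable $f_k$, where $\kappa_0>0$. Then for every integer $L\ge1$, the rankings are $(\kappa_0/2,L)$-diverse with probability at least*

$$1-4KL\exp\Big(-\frac{\kappa_0Q}{81KL}\Big). \tag{4}$$

*The hypothesis holds in the following cases.*

*a) The rankings are independent and uniform. Here $\kappa_0=1$.*

*b) The $x_i$ are i.i.d. Gaussian with nonsingular correlation matrix $\Sigma$. Here $\kappa_0=\lambda_{\min}(\Sigma)$.*

*c) $x_i(k)=\pi_k(i)/Q+\xi_{ik}$, where the $\pi_k$ are arbitrary rankings, the $\xi_{ik}$ are i.i.d. uniform on $[-\omega,\omega]$, and $4/Q\le\omega\le1$. Here $\kappa_0=\omega^2/1029$.*

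The variance inequality in b) is known [23]. For example, if every two factors have score correlation $0.99$, then $\kappa_0=0.01$ for every $K$. In c), the unperturbed rankings may all be identical.

### 3.2 Unmixing through Tied Pairs

Fix $K\ge2$ and $\kappa,\tau,\rho,\varepsilon\in(0,1]$. Put $\chi=K/(\kappa\tau\varepsilon)$ and, for a large absolute constant $a_0$,

$$L=\big\lceil a_0K^{10}\kappa^{-4}\tau^{-6}\varepsilon^{-2}\log\chi\big\rceil. \tag{5}$$

Our assumptions on the model (1)–(2) are

$$N\ge2,\qquad\lambda_{\min}(R)\ge\rho,\qquad\min_k\|C_k\|\ge\tau,\qquad\sigma_1,\dots,\sigma_K\text{ are }(\kappa,L)\text{-diverse}. \tag{6}$$

The algorithm is given $K,\kappa,\tau,\rho,\varepsilon$ and sets

$$s=\frac{\sqrt\kappa\,\tau}2,\quad h=\sqrt{\frac KL},\quad n=\Big\lceil\frac{8L\log(100K^2)}{s^4}\Big\rceil,\quad\zeta=\frac h{15\sqrt n},\quad B=\frac{\sqrt K}{s\tau},\quad D=\Big\lceil\Big(\frac{12B}{\rho\zeta}\Big)^2\Big\rceil.$$

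**Estimating the span** Two comparisons sample a tensor with $Q^4$ entries, which we cannot afford to estimate. We first learn the span of the Borda scores from a $Q\times Q$ marginal. We then use each user's second comparison to weight the first. This yields $K$ matrices $\widehat Y_r$ and a vector $w$ that fixes their scale (Algorithm 2). Write $\widehat Y(u)=\sum_ru_r\widehat Y_r$.

**Lemma 2.** *Assume (6) and $M\ge(\chi/\rho)^{a_1}Q\log Q$, for a large absolute constant $a_1$. With probability at least $0.98$, there is an invertible $\Gamma\in\mathbb R^{K\times K}$ such that the matrices $T_k=\widehat Y(\Gamma^{-1}e_k)$ and the vector $w$ satisfy*

$$\sum_k\|T_k-S_k\|^2\le\zeta^2,\qquad\Big|w^\top\Gamma^{-1}c-\sum_kc_k\Big|\le\zeta|c|\quad\text{for all }c.$$

**Tied pairs silence components** For a pair $p=(i,i')$, let

$$\Delta_{p,k}=C_k(i,\cdot)-C_k(i',\cdot),\qquad d_k(p)=\|\Delta_{p,k}\|.$$

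By transitivity, $\Delta_{p,k}$ is nearly constant on the bins of $\sigma_k$. By diversity, the quadratic form $c\mapsto\|\sum_kc_k\Delta_{p,k}\|^2$ is then comparable to $\sum_kc_k^2d_k(p)^2$, up to a small additive error. So every *diagonal* map with bounded entries has bounded norm with respect to every one of these forms.

Now suppose $p$ is nearly tied in component $k$ but not in component $l$. Then $e_k$ is very short in the form of $p$, while $e_l$ is not. A map of bounded norm must therefore have a tiny $(l,k)$ entry. Diversity guarantees such a pair for all $k\ne l$. Hence the maps that are bounded in all the forms are nearly diagonal. This description does not refer to a basis, so it can be used without knowing $\Gamma$.

Tied pairs are rare, and averaging over all pairs could drown their signal. Algorithm 3 therefore keeps a pair only if its constraint is not implied by the earlier ones.

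**Overall Algorithm** We identify a quadratic form $G$ with its matrix, so that $G(u)=u^\top Gu$. The algorithm fails if some step is undefined.

---

**Algorithm 1** Estimation (main steps)

1. $(Y_r,\widehat Y_r,w_r)_{r\le K}\leftarrow$ EstimateSpan.
2. $u^1,\dots,u^K\leftarrow$ Unmix$(\widehat Y_1,\dots,\widehat Y_K)$. Rescale them so that $w^\top u^k=1$.
3. Output $\widehat S_k=\sum_ru^k_r\widehat Y_r$ and $\widetilde S_k=\sum_ru^k_rY_r$.

---

**Algorithm 2** EstimateSpan

Denote a user's first two comparisons by $(i,j,y)$ and $(i',j',y')$.

1. Let $Z$ be the average of $Q^2yy'\,e_ie_{i'}^\top$ over the first half of the users.
2. Take the top $K$ left singular vectors of $Z$, scaled to $\|\cdot\|=1$. Clip their entries to $[-B,B]$ to get $g_1,\dots,g_K$.
3. Over the second half of the users, let $Y_r$ be the average of $Q^2yy'g_r(i')\,e_ie_j^\top$, and let $w_r$ be the average of $y'g_r(i')$.
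4. Let $\widehat Y_r$ be a best approximation to $Y_r$, in $\|\cdot\|$, of rank at most $2KD$.

---

**Algorithm 3** Unmix

1. Put $\widehat C_u=J\widehat Y(u)J$ and $G_0(u)=\|\widehat C_u\|^2$.
2. Draw $n$ independent uniform pairs $p=(i,i')\in[Q]^2$. For each, put
$$G_p(u)=\|\widehat C_u(i,\cdot)-\widehat C_u(i',\cdot)\|^2+(5h/s)^2G_0(u).$$
3. For $p=0$ and each drawn pair, define a quadratic form on $K\times K$ matrices by $\Phi_p(X)=\operatorname{tr}(G_p^{-1}X^\top G_pX)$.
4. Start from $H=\Phi_0$ and scan the pairs once. Whenever $\Phi_p\not\preceq H$, replace $H$ by $H+\Phi_p$.
5. Draw $X$ with density proportional to $e^{-H(X)/2}$ and return its eigenvectors.

---

**Computation and Sample Complexity Bounds** We count real arithmetic operations, with spectral decompositions at their usual cubic cost.

**Theorem 2.** *Algorithm 1 runs in time polynomial in $M$, $Q$ and $\chi/\rho$. For every model (1)–(2) that satisfies (6), the following hold with probability at least $0.9$, after relabeling the outputs.*

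*a) If $M\ge(\chi/\rho)^{a_1}Q\log Q$, then $\|\widehat S_k-S_k\|\le\varepsilon$ for all $k$.*

*b) If $M\ge(\chi/\rho)^{a_1}Q^2\log Q$, then $|\widetilde S_k(i,j)-S_k(i,j)|\le\varepsilon$ for all $i,j,k$.*

For $N=2$ and small constant $\varepsilon$, both bounds are optimal in $Q$ up to the logarithm, already for total rankings. Fewer than $Q/8$ users leave half of the items unseen. With $o(Q^2)$ users, a given adjacent pair is almost never compared.

**Corollary 1.** *Fix $\gamma>0$. Let $2\le K\le Q^{1/12}$, and let the rankings be independent and uniform. With probability $1-o(1)$ over the rankings as $Q\to\infty$, the following holds for all transitive components with these rankings and margin $\gamma$, and all priors with $\lambda_{\min}(R)\ge\rho$. Two comparisons from each of $(K/\rho)^{O(1)}\cdot O_\gamma(Q^2\log Q)$ users suffice to recover every ranking exactly, in polynomial time, with probability at least $0.9$.*

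This includes M4 with dispersions bounded away from 1. We have not optimized the exponents and make no claim about practical performance. Diversity also does not subsume separability, since it always needs $Q\ge L$. All proofs are in the supplement.

## 4 Necessity of the Assumptions

Call two models *distant* if some component of one is at distance $\Omega(1)$, in $\|\cdot\|$, from every component of the other.

**Theorem 3.** *Omit any one of the four conditions in (6). Then for infinitely many $Q$ there are two distant models, with the same $K\le3$, that generate identically distributed data. Both satisfy the other three conditions with absolute constants $\kappa,\tau,\rho$ and resolution $L=\sqrt Q$. Unless the omitted condition is $N\ge2$, this holds for every $N$.*

Some error floor at fixed $Q$ is also unavoidable. Suppose the inequalities (1) are strict for $S_1$, as they are for BTL with distinct scores. For small $\eta>0$, the matrix $(1-\eta)S_1+\eta S_2$ is transitive with the same ranking. If $\theta_2$ is bounded away from zero, this matrix can replace $S_1$, with a suitable change of prior, without changing the law of the data.

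## Supplement: Proofs

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the unnormalized spectral and Frobenius norms. We use two results from [24] on independent random $d\times d$ matrices $W_m$.

* *Matrix Chernoff.* Suppose $0\preceq W_m\preceq rI$ and $\sum_m\mathbb EW_m=\mu I$. Then all eigenvalues of $\sum_mW_m$ lie in $[2\mu/3,4\mu/3]$, except with probability at most $2d\,e^{-\mu/(27r)}$.
* *Matrix Bernstein.* Suppose $\mathbb EW_m=0$ and $\|W_m\|_2\le r$, and that both $\sum_m\mathbb EW_mW_m^\top$ and $\sum_m\mathbb EW_m^\top W_m$ are $\preceq vI$. Then $\Pr(\|\sum_mW_m\|_2\ge t)\le2d\exp\big(-\frac{t^2/2}{v+rt/3}\big)$.

### A Proof of Proposition 1

a) Sorting by decreasing score gives (1). For any three items,

$$S(i,j)+S(j,l)+S(l,i)=C(i,j)+C(j,l)+C(l,i).$$

The rows and columns of $C$ have mean zero. So for independent uniform items the three terms on the right are orthogonal, and the sum has mean square $3\|C\|^2$.

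If the consecutive score gaps of the three items are $x$ and $z$, the left side is $\pm(F(x)+F(z)-F(x+z))$. By concavity, the bracket is nondecreasing in $x$ and in $z$. For $x,z\ge\alpha$ it is therefore at least $2F(\alpha)-F(2\alpha)\ge0$.

b) Cut $[-1,1]$ into at most $5/\gamma$ intervals of length at most $\gamma/2$. By Cauchy–Schwarz, two uniform items are distinct and have Borda scores in the same interval with probability at least $\gamma/5-1/Q\ge\gamma/10$. For such items, $|C(i,j)|\ge\gamma/2$. ∎

### B Proof of Lemma 1

Cut each coordinate axis into $2L$ intervals of equal probability under $x$. Let $\mathcal F$ be the space of functions $F=a+\sum_kf_k(x(k))$, where $a$ is a constant and each $f_k$ is a mean-zero step function on these intervals. Then $\dim\mathcal F\le2KL$. Since $f_k^2\le2L\operatorname{Var}f_k$ pointwise and $\kappa_0\le1$, Cauchy–Schwarz gives

$$F^2\le(1+2KL)\Big(a^2+\sum_k\operatorname{Var}f_k\Big)\le\frac{3KL}{\kappa_0}\,\mathbb EF^2.$$

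So the vector $\psi$ of an orthonormal basis of $\mathcal F$ satisfies $|\psi|^2\le3KL/\kappa_0$. Also $\sum_i\mathbb E\,\psi(x_i)\psi(x_i)^\top=QI$. By matrix Chernoff, with the probability in (4), every $F\in\mathcal F$ has empirical second moment between $\frac23\mathbb EF^2$ and $\frac43\mathbb EF^2$.

Applied to indicators, this shows that each interval holds at most $Q/L$ items. Minimizing over $a$ gives the same comparison for variances. Hence (3) holds with $\kappa=\frac23\cdot\frac34\kappa_0=\kappa_0/2$.

It remains to check the three cases.

a) Take i.i.d. uniform coordinates.

b) Standardize the coordinates. Let $\alpha_m\in\mathbb R^K$ collect the $m$-th normalized Hermite coefficients of the $f_k$. Then $\operatorname{Var}\sum_kf_k=\sum_{m\ge1}\alpha_m^\top\Sigma^{\circ m}\alpha_m$, where $\circ$ is the entrywise product. The Schur product theorem gives $\Sigma^{\circ m}\succeq\lambda_{\min}(\Sigma)\,I\circ\Sigma^{\circ(m-1)}=\lambda_{\min}(\Sigma)I$.

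c) Given the item, the coordinates are independent. So $\operatorname{Var}\sum_kf_k\ge\sum_k\mathbb E\operatorname{Var}(f_k\mid i)$, and it suffices to treat one function $f$. For $u$ uniform on $\{1/Q,\dots,1\}$, let $m(u)$ and $v(u)$ be the mean and variance of $f(u+\xi)$ given $u$. Put $\bar v=\mathbb Ev(u)$.

If $|u-u'|\le\omega$, the two noise windows overlap in at least half their length. Comparing both means with the mean of $f$ on the overlap gives

$$|m(u)-m(u')|\le\sqrt{2v(u)}+\sqrt{2v(u')}.$$

Split the grid into runs of between $r$ and $2r$ points, where $r=\lfloor\omega Q/4\rfloor\ge\omega Q/8$. Points in the same or adjacent runs are within $\omega$ of each other. Let $u_j$ minimize $v$ on run $j$. There are at most $8/\omega$ runs, and $\sum_jv(u_j)\le8\bar v/\omega$. Chaining through the $u_j$ gives

$$|m(u)-m(u_1)|^2\le\Big(\sqrt{2v(u)}+2\sum_j\sqrt{2v(u_j)}\Big)^2\le4v(u)+1024\,\bar v/\omega^2.$$

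Thus $\operatorname{Var}f=\bar v+\operatorname{Var}m(u)\le1029\,\bar v/\omega^2$. ∎

### C Consequences of Transitivity and Diversity

Assume (6) in Sections C–E. For large $a_0$, we have $h\le s\tau/10$, $\zeta\le\min(h,\varepsilon/30)$ and $Q\ge L\ge K$.

Merge adjacent bins as long as their union has at most $Q/L$ items. This preserves (3) and leaves at most $2L$ bins in each ranking. Let $P_k$ denote averaging over the bins of $\sigma_k$.

**Lemma 3.** *For all $c\in\mathbb R^K$ and all pairs $p=(i,i')$:*

*a) $d_k(p)\le1$ and $d_k(p)^2\le2|b_k(i)-b_k(i')|$. For a uniform pair, $\mathbb E\,d_k(p)^2=2\|C_k\|^2$.*

*b) $\|\sum_kc_k\Delta_{p,k}\|\ge\big(\kappa\sum_kc_k^2d_k(p)^2\big)^{1/2}-4h|c|$.*

*c) $\|\sum_kc_kb_k\|\ge s\tau|c|$ and $\|\sum_kc_kC_k\|\ge(2s-3h)|c|$.*

*d) For $k\ne l$, a uniform pair satisfies both $d_k(p)\le2h/s$ and $d_l(p)\ge s$ with probability at least $s^4/(8L)$.*

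*Proof.* a) Suppose $i$ is ranked above $i'$. By (1), the function $S_k(i,\cdot)-S_k(i',\cdot)$ takes values in $[0,2]$. Its mean is $b_k(i)-b_k(i')$ and its variance is $d_k(p)^2$. This gives both inequalities. The identity holds because the columns of $C_k$ have mean zero.

b) Let $f:[Q]\to[-1,1]$ be monotone along $\sigma_k$. Its oscillations on the bins sum to at most 2. Its variance on a bin is at most a quarter of its squared oscillation there. Hence

$$\|f-P_kf\|^2\le1/L. \tag{7}$$

Call a function *$k$-regular* if it has mean zero and is, up to a constant, a difference of two such functions. A $k$-regular $f_k$ satisfies $\|f_k-P_kf_k\|\le2/\sqrt L$. Apply (3) to the functions $c_kP_kf_k$ and use the triangle inequality on both sides. This gives

$$\Big\|\sum_kc_kf_k\Big\|\ge\Big(\kappa\sum_kc_k^2\|f_k\|^2\Big)^{1/2}-4h|c|. \tag{8}$$

The rows and columns of $S_k$ are monotone along $\sigma_k$, and so is $b_k$. Therefore $\Delta_{p,k}$, $b_k$ and the columns of $C_k$ are $k$-regular. Part b) follows from (8).

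c) By a), $2\tau^2\le2\,\mathbb E|b_k(i)-b_k(i')|\le2\sqrt2\,\|b_k\|$. So (8) gives $\|\sum_kc_kb_k\|\ge(\sqrt2\,s\tau-4h)|c|\ge s\tau|c|$. For the second bound, take root mean squares over $p$ in b). This gives $\sqrt2\,\|\sum_kc_kC_k\|\ge(\sqrt{2\kappa}\,\tau-4h)|c|$.

d) Let $f$ be a column of $C_l$. By (3), $\|P_lf-P_kf\|\ge\sqrt\kappa\,\|P_lf\|$. Since $f$ is $l$-regular,

$$\|f-P_kf\|\ge\sqrt\kappa\,\|f\|-4/\sqrt L.$$

Taking root mean squares over the columns gives $\|C_l-P_kC_l\|\ge2s-4h\ge s$.

For a bin $V$ of $\sigma_k$, put $m_V=|V|/Q$ and $q_V=\Pr(d_l(p)\ge s\mid i,i'\in V)$. Since $d_l\le1$,

$$2s^2\le2\|C_l-P_kC_l\|^2=\sum_Vm_V\,\mathbb E[d_l(p)^2\mid i,i'\in V]\le s^2+\sum_Vm_Vq_V.$$

Call $V$ *good* if $b_k$ oscillates by at most $4/(s^2L)$ on it. At most $s^2L/2$ bins are not good, and their total mass is at most $s^2/2$. Hence $\sum_{V\text{ good}}m_Vq_V\ge s^2/2$.

By a), a pair inside a good bin has $d_k(p)^2\le8/(s^2L)\le4h^2/s^2$. By Cauchy–Schwarz, the required probability is at least

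$$\sum_{V\text{ good}}m_V^2q_V\ge\sum_{V\text{ good}}(m_Vq_V)^2\ge\frac{(s^2/2)^2}{2L}.\qquad∎$$

### D Proof of Lemma 2

For a $Q\times Q$ matrix $A$, let $\|A\|_{\rm op}=\|A\|_2/Q$. This is the norm of the operator $f\mapsto Af/Q$.

**Concentration.** Consider $W=\xi Q\,e_ie_j^\top$, where $|\xi|\le1$ and each of $i,j$ is uniform. Then $\|W\|_2\le Q$, and both $\mathbb EWW^\top$ and $\mathbb EW^\top W$ are $\preceq QI$. Apply matrix Bernstein to $Z$, and then to each $Y_r/B$ conditionally on the first half of the users. With probability at least $0.99$,

$$\|Z-\mathbb EZ\|_{\rm op}\le\nu,\qquad\max_r\|Y_r-\mathbb EY_r\|_{\rm op}\le B\nu,\qquad\text{where }\nu=O\Big(\sqrt{\tfrac{Q\log Q}M}\Big).$$

All parameters of the algorithm, and their inverses, are bounded by fixed powers of $\chi/\rho\ge2$. So for large $a_1$,

$$\nu\le\min\Big\{\frac{\rho s^2\tau^2}{8\sqrt K},\ \frac{\rho\zeta}{16B^2\sqrt{KD}}\Big\}.$$

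**The weights $g_r$.** Let $\Pi$ be the orthogonal projection onto the span of the $b_k$. By (2), $\mathbb EZ=\sum_{k,l}R_{kl}b_kb_l^\top$. By Lemma 3c, the $K$-th singular value of this operator is at least $\rho s^2\tau^2$. Let $g_r^0$ be the unclipped singular vectors. Since $(I-\Pi)\mathbb EZ=0$,

$$\|g_r^0-\Pi g_r^0\|\le\frac{\nu}{\rho s^2\tau^2-\nu}\le\frac1{4\sqrt K}.$$

By Lemma 3c, $\Pi g_r^0=\sum_kc_kb_k$ with $|c|\le1/(s\tau)$, so its entries lie in $[-B,B]$. Clipping therefore cannot move $g_r^0$ away from $\Pi g_r^0$. It follows that $\|\Pi g_r-g_r^0\|\le1/(2\sqrt K)$. The $g_r^0$ are orthonormal, so $\|\Pi\sum_ru_rg_r\|\ge|u|/2$ for all $u$.

Define $\Gamma_{kr}=\sum_lR_{kl}\langle b_l,g_r\rangle$. The last bound and Lemma 3c give

$$\|\Gamma^{-1}\|_2\le\frac2{\rho s\tau}. \tag{9}$$

The entries of $R$ are nonnegative and sum to 1, and $\|b_l\|,\|g_r\|\le1$. Hence $\sum_k|\Gamma_{kr}|\le1$. By (2) and $\sum_k\theta_k=1$,

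$$\mathbb EY_r=\sum_k\Gamma_{kr}S_k,\qquad\mathbb Ew_r=\sum_k\Gamma_{kr}. \tag{10}$$

**Rank truncation.** Each $S_k$ is within $1/\sqrt D$ of a matrix of rank at most $2D$. This is trivial if $D>Q$. Otherwise, average each row over at most $2D$ bins of at most $Q/D$ consecutive items, and argue as in (7). So $\mathbb EY_r$ is within $1/\sqrt D$ of a matrix $A$ of rank at most $2KD$.

Expand the inequality $\|Y_r-\widehat Y_r\|^2\le\|Y_r-A\|^2$. Since $\widehat Y_r-A$ has rank at most $4KD$,

$$\|\widehat Y_r-A\|^2\le2\langle Y_r-A,\widehat Y_r-A\rangle\le2\big(\sqrt{4KD}\,B\nu+1/\sqrt D\big)\|\widehat Y_r-A\|.$$

Therefore $\|\widehat Y_r-\mathbb EY_r\|\le4\sqrt{KD}\,B\nu+3/\sqrt D\le\rho\zeta/(2B)$.

By (10), $T_k-S_k=\sum_r(\Gamma^{-1})_{rk}(\widehat Y_r-\mathbb EY_r)$. Together with (9), this gives $\sum_k\|T_k-S_k\|^2\le\zeta^2$.

Finally, $\mathbb E|w-\mathbb Ew|^2=O(K/M)$. By Markov's inequality, $|w-\mathbb Ew|\le\zeta\rho s\tau/2$ with probability at least $0.99$. The second claim now follows from (9) and (10). ∎

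### E Proofs of Theorem 2 and Corollary 1

The algorithm performs polynomially many operations on matrices of order at most $\max(Q,K^2)$. This gives the running time.

Condition on the event of Lemma 2. The value $\Phi_p(X)$ is the squared Hilbert–Schmidt norm of the linear map $X$ for the inner product $G_p$. So Algorithm 3 is equivariant under a change of basis, and we may analyze it in the coordinates $c=\Gamma u$. In these coordinates $\widehat Y=\sum_kc_kT_k$.

Put $\widehat C_k=JT_kJ$, and let $\widehat\Delta_{p,k}$ be its row differences. The map $A\mapsto JAJ$ is an orthogonal projection, so $\sum_k\|\widehat C_k-C_k\|^2\le\zeta^2$.

**Step 1: The sampled pairs.** For a uniform pair, $\sum_k\|\widehat\Delta_{p,k}-\Delta_{p,k}\|^2$ has mean at most $2\zeta^2$. By Markov's inequality, with probability at least $0.99$, all $n$ pairs satisfy

$$\sum_k\|\widehat\Delta_{p,k}-\Delta_{p,k}\|^2\le200n\zeta^2\le h^2. \tag{11}$$

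By the choice of $n$, with probability at least $0.99$ the sample contains a pair as in Lemma 3d for every $k\ne l$. Condition on both events.

**Step 2: The forms are comparable to diagonal ones.** Lemma 3a gives $\|C_k\|^2\le1/2$. Together with Lemma 3c, this yields

$$G_0(c)\ge s^2|c|^2,\qquad G_0(e_k)\le1. \tag{12}$$

In particular,

$$G_p(c)\ge\Big\|\sum_kc_k\widehat\Delta_{p,k}\Big\|^2+25h^2|c|^2\ge\frac12\Big(\Big\|\sum_kc_k\widehat\Delta_{p,k}\Big\|+5h|c|\Big)^2.$$

Using Lemma 3b, (11) and (12), we obtain

$$G_p(c)\ge\frac\kappa2\sum_kc_k^2d_k(p)^2,\qquad G_p(c)\ge25h^2|c|^2,\qquad G_p(e_k)\le2d_k(p)^2+\frac{27h^2}{s^2}. \tag{13}$$

Let $E_k=e_ke_k^\top$. By (13),

$$\Phi_p(E_k)=(G_p)_{kk}(G_p^{-1})_{kk}=\max_{c\ne0}\frac{c_k^2\,G_p(e_k)}{G_p(c)}\le\frac4\kappa+\frac{27}{25s^2}\le\frac3{s^2}. \tag{14}$$

By (12), the same bound holds for $p=0$.

**Step 3: Few pairs are kept.** By Lemma 3a and (11), $\|\sum_kc_k\widehat\Delta_{p,k}\|\le2\sqrt K|c|$. Hence

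$$\frac{25h^2}{s^2}\,G_0\preceq G_p\preceq\frac{25h^2+4K}{s^2}\,G_0.$$

It follows that $\Phi_p\preceq(1+4L/25)\Phi_0\preceq L\Phi_0$. So the final form satisfies $H\preceq(1+nL)\Phi_0$.

Whenever a pair is kept, $H^{-1}\Phi_p$ has an eigenvalue above 1, so $\det H$ at least doubles. These forms live in dimension $K^2$. The number $t$ of kept pairs therefore satisfies

$$t\le K^2\log_2(1+nL)=O\big(K^2\log(a_0\chi)\big).$$

By (14), $H(E_k)\le3(t+1)/s^2$. Since $H$ only grows, at the end $\Phi_p\preceq H$ for *every* sampled pair, whether kept or not.

**Step 4: $X$ is nearly diagonal, with separated diagonal entries.** A linear functional $\ell$ of the Gaussian matrix $X$ has variance $\max_{A\ne0}\ell(A)^2/H(A)$.

For $k\ne l$, take a sampled pair $p$ as in Lemma 3d. By (13), every $K\times K$ matrix $A$ satisfies

$$\frac{\kappa s^2}2A_{lk}^2\le G_p(Ae_k)\le\Phi_p(A)\,G_p(e_k)\le\frac{35h^2}{s^2}H(A).$$

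Thus $\operatorname{Var}X_{lk}\le70h^2/(\kappa s^4)$. Let $X^{\rm off}$ be the off-diagonal part of $X$. By Markov's inequality, with probability at least $0.99$,

$$\|X^{\rm off}\|_F\le\frac{10\sqrt{70}\,Kh}{\sqrt\kappa\,s^2}.$$

Taking $A=E_k$ in the variance formula gives $\operatorname{Var}(X_{kk}-X_{ll})\ge s^2/(3(t+1))$. A standard Gaussian lies in $[-x,x]$ with probability at most $x$. So with probability at least $0.99$, every two diagonal entries differ by at least

$$\delta=\frac s{50K^2\sqrt{3(t+1)}}.$$

On these two events, (5) gives

$$\frac{\sqrt K\,\|X^{\rm off}\|_F}\delta=O\bigg(\frac{K^5\sqrt{\log(a_0\chi)}}{\kappa^2\tau^3\sqrt L}\bigg)\le\frac\varepsilon{40} \tag{15}$$

once $a_0$ is large enough.

**Step 5: Eigenvectors and scale.** Consider the complex discs of radius $\|X^{\rm off}\|_F$ around the entries $X_{kk}$. They are disjoint by (15). For $z\in[0,1]$, the Bauer–Fike theorem places every eigenvalue of $\operatorname{diag}(X)+zX^{\rm off}$ in one of them. By continuity, each disc contains exactly one eigenvalue of $X$. That eigenvalue is real, because $X$ is real.

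Let $\lambda$ be the eigenvalue near $X_{kk}$, with real eigenvector $c$. For $l\ne k$, we have $(\lambda-X_{ll})c_l=(X^{\rm off}c)_l$ and $|\lambda-X_{ll}|\ge\delta/2$. By (15),

$$|c-c_ke_k|\le\frac{\varepsilon|c|}{20\sqrt K}.$$

Normalize so that $c_k=1$. Then $|c|\le1.1$ and $|c-e_k|_1\le\varepsilon/18$. By Lemma 2, the number $w^\top\Gamma^{-1}c$ is within $\varepsilon/18+1.1\zeta\le\varepsilon/10$ of 1. Algorithm 1 divides by this number, so the vector $c^k=\Gamma u^k$ satisfies

$$|c^k-e_k|_1\le\varepsilon/5. \tag{16}$$

**Step 6: Conclusion.** Since $\|S_l\|\le1$ for every $l$, Lemma 2 and (16) give

$$\|\widehat S_k-S_k\|\le|c^k-e_k|_1+\zeta|c^k|\le\varepsilon.$$

This proves a).

For b), each entry $Y_r(i,j)$ is an average of conditionally independent terms. These are bounded by $BQ^2$ and have second moment at most $B^2Q^2$. By Bernstein's inequality and a union bound, with probability at least $0.99$ all entries of all the matrices $Y_r-\mathbb EY_r$ are $O\big(B\sqrt{Q^2\log Q/M}\big)$.

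By (9) and (16), $|u^k|_1\le4B/\rho$. By (10), $\sum_ru_r^k\,\mathbb EY_r=\sum_lc^k_lS_l$. For large $a_1$, therefore,

$$|\widetilde S_k(i,j)-S_k(i,j)|\le\frac\varepsilon5+O\bigg(\frac{B^2}\rho\sqrt{\frac{Q^2\log Q}M}\bigg)\le\varepsilon.$$

The failure probabilities sum to at most $0.07$. ∎

**Proof of Corollary 1.** Take $\kappa=1/2$, $\varepsilon=\gamma/2$ and, by Proposition 1b, $\tau^2=\gamma^3/40$. Then $KL=O_\gamma(Q^{11/12}\log Q)$. By Lemma 1a, the rankings are $(\kappa,L)$-diverse with probability $1-o(1)$, and this event involves neither the shapes nor the prior. By Theorem 2b, the off-diagonal signs of $\widetilde S_k$ are those of $S_k$. These signs determine $\sigma_k$. ∎

### F Proof of Theorem 3

By (2), the law of the data depends only on the law of the matrix $\sum_k\theta_kS_k$. When $N=1$, it depends only on the mean of that matrix. The priors below do not depend on $Q$.

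**Without non-additivity.** Let the items be the points $(x,z)\in\{1/m,\dots,1\}^2$, so that $Q=m^2$. Put $S_1=x-x'$ and $S_2=z-z'$, where primes refer to the second item. Put $S_3=(S_1+S_2)/2$. Let each user follow $S_1$ or $S_3$ with equal probability. Both $\{S_1,S_2\}$ and $\{S_1,S_3\}$ generate this population with a full-rank $R$, and the two models are distant.

Use the level sets of $x$, $z$ and $x+z$ as bins. The first model is $(1,m)$-diverse by independence. For the second, let $g(x+z)$ have mean zero. Its conditional expectations given $x$ and given $z$ are projections onto orthogonal subspaces, and they have equal norms. So $|\langle f,g\rangle|\le\|f\|\|g\|/\sqrt2$ for every function $f(x)$. The second model is therefore $(1/4,m)$-diverse.

**Without diversity.** Split the items into two halves and fix an order on each. For $a,b\in\{+,-\}$, let $S^{ab}$ be the sign matrix of the total ranking that puts the first half on top and runs through the two halves in directions $a$ and $b$. These four matrices have margin 1, so Proposition 1b applies. They are at mutual distance $\Omega(1)$, and

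$$S^{+-}+S^{-+}=S^{++}+S^{--}.$$

Let each user follow $S^{++}$, $S^{+-}$ or half of this common sum, with equal probabilities. Both $\{S^{++},S^{+-},S^{-+}\}$ and $\{S^{++},S^{+-},S^{--}\}$ generate this population. In each model the three weight vectors are linearly independent, so $R$ has full rank.

**Without a second comparison, or without full rank.** Let the items be the tuples $(\alpha_1,\alpha_2,z_1,z_2)$ with $\alpha_k\in\{0,1\}$ and $z_k\in\{0,1/m,\dots,1-1/m\}$, where $m\ge3$. Then $Q=4m^2$. Use the scores $u_k=(\alpha_k+z_k)/2$ and the odd nondecreasing link $F(v)=v/2+\sin(4\pi v)/(8\pi)$ on $[-1,1]$. This gives the transitive components

$$S_k=\frac{(\alpha_k-\alpha_k')+(z_k-z_k')}4+\frac{\sin2\pi(z_k-z_k')}{8\pi}.$$

The sine term is $C_k$, so $\|C_k\|^2=1/(128\pi^2)$. The two scores are independent, so their level sets show that the rankings are $(1,2m)$-diverse.

Exchange $\alpha_1$ and $\alpha_2$ in the definition of the scores. This gives a distant model with the same properties and the same sum $S_1+S_2$. If $\theta$ is uniform on the two vertices of the simplex, then $R=I/2$ and the two models agree for $N=1$. If $\theta=(\frac12,\frac12)$ for every user, they agree for every $N$. ∎
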